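\documentclass[twocolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Shortest Dubins Paths to a Circle of Any Radius:\\ The Complete Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
{\it A Dubins vehicle in the plane must join a given circle tangentially, in a prescribed sense, along a shortest path. The optimal synthesis is known when the radius of the circle equals the minimum turn radius. For other radii, earlier work provides twelve candidate types to be computed and compared. We give the synthesis for every ratio $\rho>0$ of circle radius to turn radius and every initial configuration. All shortest paths are listed with their lengths in closed form, and are selected by explicit inequalities and at most one comparison of two lengths. For counter-clockwise arrival, the type LRL is never optimal, RLR occurs exactly when $\rho<1+\sqrt3$, RL exactly when $\rho>1$, and LSL and RSL exactly when $\rho>2$. The same formulas give the shortest tangential approach to a sphere in any dimension.}
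\end{abstract}

\section{INTRODUCTION}
A fixed-wing aircraft that is to loiter over a site, or pass around a circular obstacle, must first join a circle tangentially. At constant speed and bounded turn rate, the fastest way to do so is a shortest path of bounded curvature. Dubins \cite{dubins} proved that every shortest such path between two configurations is of type CSC or CCC, or is a subpath of one of these. Here S is a line segment and C is an arc of minimum radius, turning left (L) or right (R).

Several variants leave part of the final configuration free. Paths to a point with free heading are treated in \cite{bui}, paths that merge onto a line in \cite{soueres}, and escape from a disc in \cite{molloy}. For a target circle of minimum turn radius, Balluchi and Sou\`eres \cite{balluchi} obtained geometric optimality conditions (see the account in \cite{chen}), and Maillot, Boscain, Gauthier and Serres \cite{maillot} gave the time-optimal synthesis. Lagache, Serres and Andrieu \cite{lagache} treated the same target with variable speed.

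Manyam, Casbeer, Von Moll and Fuchs \cite{manyam} assume equal radii and a start more than four turn radii from the circle. They minimize each of the four CSC lengths over the arrival point, and pose unequal radii and CCC paths as further problems. The most general result we know of is due to Chen \cite{chen}, who drops both assumptions. He shows that a shortest path has one of twelve types, computes the CCC candidates from the roots of quartics, and excludes some types for some data. The optimum is then found by comparing the remaining candidates. This does not determine which type is optimal where, or which types are needed at all.

We answer both questions for all radii and all initial configurations. Proposition~\ref{prop:main} lists the shortest paths from every configuration, including all ties. Corollary~\ref{cor:types} gives the exact set of types for each radius. In particular, one of the two CCC types is never optimal, and the other disappears when the ratio of the radii reaches $1+\sqrt3$. Corollary~\ref{cor:sphere} extends the solution to spheres in $\mathbb R^n$. We claim no novelty for the planar case of equal radii, or for the necessary conditions in Lemma~\ref{lem:pmp}. The main new step is to compare two explicit lengths along each right turn, where a single convex function controls their difference.

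\subsection{Problem Statement}
Scale the minimum turn radius to $1$. The target circle has center $O$ and radius $\rho>0$, and is to be joined counter-clockwise. The clockwise problem is the mirror image, with L and R exchanged. A path $\gamma$ in the complex plane has velocity $e^{i\psi}$, where $\psi$ is Lipschitz and $u=\dot\psi\in[-1,1]$. It may cross the circle before it ends.

We use the body-fixed coordinates of Isaacs \cite{isaacs}; a reduction to two dimensions also underlies \cite{maillot}. Put $z=x+iy=(O-\gamma)e^{-i\psi}$, so that $O$ is $x$ ahead of the vehicle and $y$ to its left. Then
\begin{equation}\label{eq:dyn}
\dot z=-1-iuz ,
\end{equation}
and the problem is to steer $z$ to $i\rho$ in minimum time $V(z)$. The minimum is attained, by the Arzel\`a--Ascoli theorem. From now on, points of a path are points of the $z$-plane.

\subsection*{Notations:}
\begin{center}
\begin{tabular}{rl}
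$a,\ b$: & $|z-i|$ and $|z+i|$, the distances from $O$\\
 & to the left and right turning centers\\
$p,\ q$: & $a^2-1=|z|^2-2y$ and $b^2-1=|z|^2+2y$\\
$\alpha,\ \beta$: & the angles in $(-\pi,\pi]$ with\\
 & $z=i-iae^{i\alpha}=-i+ibe^{-i\beta}$\\
$a_0,\ b_0$: & $|\rho-1|$ and $\rho+1$\\
$p_0,\ q_0$: & $\rho(\rho-2)$ and $\rho(\rho+2)$\\
$\Gamma_L,\ \Gamma_R$: & the circles $a=a_0$ and $b=b_0$, through $i\rho$\\
$F(v)$: & $\sqrt v-\arctan\sqrt v$, for $v\ge0$
\end{tabular}
\end{center}

\section{Main Result}\label{sec:main}
On a segment $\dot z=-1$. On the two kinds of arc, (\ref{eq:dyn}) gives
\begin{equation}\label{eq:arcs}
\begin{aligned}
\text{L}:&\quad \dot a=0,\quad \dot\alpha=-1,\quad \dot y=-x,\quad \dot q=-4x,\\
\text{R}:&\quad \dot b=0,\quad \dot\beta=-1,\quad \dot y=x,\quad \dot p=-4x .
\end{aligned}
\end{equation}
The triangle with vertices $i,-i,z$ has angle $A(a,b)=|\alpha|$ at $i$ and angle $B(a,b)=|\beta|$ at $-i$. If $x\neq0$, then $\alpha$ and $\beta$ have the sign of $x$, and $A-B$ has the sign of $y$. By Mollweide's formula, $\delta(a,b)=|A-B|$ satisfies
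\begin{equation}\label{eq:delta}
\sin\frac{\delta(a,b)}2=\frac{|a-b|}2\sqrt{1-\frac{4-(a-b)^2}{4ab}} .
\end{equation}
We write $g(a)=2\pi-\delta(a,b_0)$. Note that $g(a_0)=\pi$ if $\rho>1$.

\subsection{The optimal paths}
We define four kinds of path, in which pieces of length zero are allowed. Their lengths are read off from (\ref{eq:arcs}).

\subsubsection{Inward paths}
Let $\min(a,b)\ge b_0$. Turn left if $y\ge0$, or right if $y\le0$, until $z$ is real and positive, so that the vehicle faces $O$. Go straight to $z=\sqrt{q_0}$, and turn right to $i\rho$. The length is
\begin{equation}\label{eq:in}
\begin{cases}
(\alpha\bmod 2\pi)+F(p)-F(q_0), & y\ge0,\\
(\beta\bmod 2\pi)+F(q)-F(q_0), & y\le0 .
\end{cases}
\end{equation}

\subsubsection{Outward paths}
Let $\rho>2$ and $\max(a,b)<a_0$. Turn left if $y\le0$, or right if $y\ge0$, until $z$ is real and nonpositive. Go straight to $z=-\sqrt{p_0}$, and turn left to $i\rho$. The length is
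\begin{equation}\label{eq:out}
\begin{cases}
\alpha+\pi+F(p_0)-F(p), & y\le0,\\
\beta+\pi+F(p_0)-F(q), & y\ge0 .
\end{cases}
\end{equation}

\subsubsection{Left-first paths}
Turn left to a point of $\Gamma_R$, then right to $i\rho$. If $a_0\le a\le b_0$, switch at the point with $x\ge0$. If $b<b_0\le a$, switch at the point with $x<0$. If neither condition holds, there is no left-first path. If both hold, there are two, of equal length. The length is
\begin{equation}\label{eq:TL}
T_L=\begin{cases}
\alpha-\delta(a,b_0), & b\ge b_0\text{ and }x\ge0,\\
\alpha+g(a), & \text{otherwise}.
\end{cases}
\end{equation}

\subsubsection{Right-first paths}
Let $I=(b_*,\max\{b_0,3-\rho\})$, where
\[
b_*=\begin{cases}
\sqrt{1-(7-4\sqrt3)q_0}, & \rho<1+\sqrt3,\\
|3-\rho|, & \rho\ge1+\sqrt3 .
\end{cases}
\]
For $b\in I$ put
\begin{equation}\label{eq:P}
P=\begin{cases}
p_0, & b\ge3-\rho,\\
\frac16\big(q+q_0-\sqrt{q^2+14qq_0+q_0^2}\,\big), & b<3-\rho .
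\end{cases}
\end{equation}
Let $s(b)$ be the point with this value of $b$, with $p=P$, and with $xy\le0$. Denote its angle $\beta$ by $\beta_s$, and put $a_s=\sqrt{1+P}$. In the first case of (\ref{eq:P}), the point exists because $\rho>1$ and $|2-a_0|\le b<2+a_0$. In the second case it exists by Lemma~\ref{lem:G} below.

For $b\in I$ and $\beta>\beta_s$, the right-first path turns right to $s(b)$ and then follows the left-first path. It has type RL if $b\ge3-\rho$, and type RLR otherwise. At $s(b)$ we have $\beta-\alpha=\delta$, so the length is
\begin{equation}\label{eq:TR}
T_R=\beta+f(b),\qquad f(b)=g(a_s)-\delta(a_s,b).
\end{equation}
The point $s(b)$ is unique unless $b=a_0>1$, when it is either of $\pm\sqrt{p_0}$. In that case $\beta_s$ refers to $-\sqrt{p_0}$, and we also allow the switch at $\sqrt{p_0}$ if $\beta\ge|\beta_s|$. Both choices have length (\ref{eq:TR}).

Finally, define an angle $\kappa(b)$ for $b\in I$. If $b\ge b_0$, which requires $\rho<1$, put $\kappa(b)=B(a_0,b)$. If $b<b_0$, let $\kappa(b)$ be the solution $\beta\in(|\beta_s|,\pi]$ of $T_L=T_R$. Lemma~\ref{lem:cut} shows that there is exactly one.

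\begin{prop}\label{prop:main}
Let $\rho>0$ and $z\ne i\rho$. The shortest paths from $z$ are exactly the following.
\begin{itemize}
\item[(i)] If $\min(a,b)\ge b_0$, the inward paths.
\item[(ii)] If $\rho>2$ and $\max(a,b)<a_0$, the outward paths.
\item[(iii)] Elsewhere, the right-first paths if $b\in I$ and $\beta_s<\beta<\kappa(b)$; both the right-first and the left-first paths if $b\in I$, $b<b_0$ and $\beta=\kappa(b)$; and the left-first paths in all remaining cases.
\end{itemize}
\end{prop}

We first compare the left-first and right-first paths, and then exclude all paths outside the four kinds. The six lemmas are proved in the Appendix.

\subsection{Left-first against right-first}
Define
\[
G(p)=\frac{p(3p-q_0)}{p+q_0},\qquad p_*=\Big(\frac2{\sqrt3}-1\Big)q_0 .
\]
For $p_0<p<q_0$, a left-first path switches at a point $w_2=re^{i\theta}$ with $r>0$ and $0<\theta<\frac\pi2$. Put
\[
t=\sin\theta,\qquad h=\cos\theta,\qquad w_1=(r-2t)e^{-i\theta}.
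\]

\begin{lemma}\label{lem:G}
(a) A left turn of length $2\theta$ takes $w_2$ to $w_1$. At $w_1$ we have $q=G(p)$ and $xy\le0$, and $x$ has the sign of $p$.

(b) $G$ is strictly convex on $(-q_0,\infty)$, with minimum $-(7-4\sqrt3)q_0$ at $p_*$. Also $G(0)=0$, $G(q_0)=q_0$ and $G(p_0)=(3-\rho)^2-1$. We have $p_0<p_*$ if and only if $\rho<1+\sqrt3$.

(c) If $b\in I$ and $b<3-\rho$, then $P$ is the unique root of $G(p)=q$ in $(p_0,p_*)$, the point $s(b)$ is the corresponding $w_1$, and $f(b)>\pi$.
\end{lemma}

On a circle of constant $b$, we regard $E=\alpha+g(a)-\beta$ as a function of $\beta$, wherever $a_0\le a\le b_0+2$.

\begin{lemma}\label{lem:mono}
(a) Let $b<b_0$, $x>0$, $a>a_0$ and $a\ne b_0$. Then $E'>0$ if $p\le0$, and $E'$ has the sign of $q-G(p)$ if $p>0$.

(b) If $x<0$, $p_0<p<0$ and $q<G(p)$, then $E'>0$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Fix $b\in I$, and let $D(\beta)=T_L-T_R$.

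(a) If $b<b_0$, then $D$ has exactly one zero $\kappa(b)$ in $(|\beta_s|,\pi]$, and $D<0$ on $(\kappa(b),\pi]$. At this zero $y<0$. Moreover, $\kappa(b)=\pi$ if and only if $\rho\ge2$ and $b=a_0$.

(b) In all cases, $D>0$ wherever it is defined on $(\beta_s,\kappa(b))$, except at $z=\sqrt{p_0}$ when $b=a_0>1$. At that point the left-first path is itself a right-first path.
\end{lemma}

\subsection{Exclusion of all other paths}
The next lemma collects the consequences of Dubins' theorem and the maximum principle. It contains the collinearity conditions of \cite{balluchi,chen}, written in the variable $z$.

\begin{lemma}\label{lem:pmp}
A shortest path visits no point twice, and is of type CSC or CCC or a subpath of these. A segment lies on $y=0$. A switch from L to R has $xy\ge0$, and a switch from R to L has $xy\le0$.

If the type is RLR, there are $r\in\mathbb R$ and $\theta\in(0,\frac\pi2]$ such that the switches are at $(r-2\sin\theta)e^{-i\theta}$ and $re^{i\theta}$, in this order, and the middle arc has length $2\pi-2\theta$. For LRL the same holds with the conjugate points.

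If $\rho<1$ and the last arc is L, every switch between arcs has $x=0$.
\end{lemma}

\begin{lemma}\label{lem:S}
A shortest path that contains a segment of positive length is an inward or an outward path.
\end{lemma}

\begin{lemma}\label{lem:C}
A shortest path made of arcs only is an inward, a left-first or a right-first path. If it is right-first and $b\ge b_0$, then $\beta<\kappa(b)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
A shortest path exists, and by Lemmas~\ref{lem:S} and~\ref{lem:C} it is of one of the four kinds. Paths of the same kind from the same point have equal length.

In region (i) there is no outward path. A left-first path exists only if $a=b_0$, and is then an inward path. A shortest right-first path would have $b\ge b_0$, hence $p_0<P<0$ by Lemma~\ref{lem:G}, and $\beta_s<\beta<B(a_0,b)<|\beta_s|$. This gives $a<1$, which is false in region (i).

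In region (ii) there is no inward or left-first path. If $b\in I$, then $P\ge p_0>q$, so $s(b)$ has $y<0$ and $x\ge0$. Thus $\beta>\beta_s$ would give $a>a_0$, and there is no right-first path either.

Elsewhere only left-first and right-first paths exist. Lemma~\ref{lem:cut} and the last assertion of Lemma~\ref{lem:C} decide between them as stated.
\end{proof}

\begin{corol}\label{cor:types}
No shortest path has type LRL. Shortest paths of types LSR, RSR and LR exist for every $\rho>0$. Those of type RL exist if and only if $\rho>1$, those of types LSL and RSL if and only if $\rho>2$, and those of type RLR if and only if $\rho<1+\sqrt3$. Each of these seven types, when it occurs, is the only optimal type on a nonempty open set.
\end{corol}
\begin{proof}
The restrictions follow from the definitions of the four kinds. (The necessity of $\rho>2$ is also in \cite{chen}.) For the CSC types, take the interiors of regions (i) and (ii), with $y>0$ or $y<0$. For LR, take $x<0$ and $b<b_0<a$; there $y<0$, so $\beta<\beta_s$ whenever $b\in I$. For RL and RLR, take $b\in I$ with $b<b_0$ and $b\ne a_0$, strictly on the appropriate side of $3-\rho$, and $|\beta_s|<\beta<\kappa(b)$. The inequality $T_R<T_L$ persists nearby.
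\end{proof}

\subsection{Free direction of arrival, and spheres}
\begin{corol}\label{cor:sphere}
Let $n\ge2$. Consider unit speed paths $\gamma$ in $\mathbb R^n$, with $\dot\gamma$ $1$-Lipschitz, that start from a given configuration and end tangentially on the sphere of center $O$ and radius $\rho$. At the start, let $x=(O-\gamma)\cdot\dot\gamma$, and let $y\ge0$ be the distance from $O$ to the tangent line. The minimum length is $V(x+iy)$, and it is attained by a planar path, which is selected without comparing any lengths.
\end{corol}
\begin{proof}
Along any such path define $x$ as above, $N=O-\gamma-x\dot\gamma$ and $y=|N|$. Put $u=N\cdot\ddot\gamma/y$ where $y>0$, and $u=0$ elsewhere. Then $|u|\le1$ and $\dot x=-1+uy$ almost everywhere. Differentiating $x^2+y^2=|O-\gamma|^2$ gives $\dot y=-ux$ where $y>0$. This also holds almost everywhere on the zero set of the Lipschitz function $y$. So $x+iy$ solves (\ref{eq:dyn}) and ends at $i\rho$, which gives the lower bound.

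Equality is attained in a plane containing $O$ and the initial tangent line, oriented so that $y\ge0$. For $y\ge0$, $b\in I$ and $b<b_0$, the condition $\beta<\kappa(b)$ holds automatically by Lemma~\ref{lem:cut}(a).
\end{proof}
For $n=2$, this solves the problem in which either sense of arrival is allowed.

\section{Summary of results}
Table~\ref{tab:paths} gives the shortest path from any configuration. The angle $\kappa(b)$ need not be computed when $b<b_0$. Indeed, for such $b\in I$ and $\beta>\beta_s$, the right-first path is shortest exactly when $a<a_0$ or $T_R\le T_L$. Since the rule depends only on $z$, it is also an optimal feedback law. Table~\ref{tab:types} lists the types; every shortest path has a listed type, possibly with pieces of length zero.

There are at most four shortest paths. Four require $a=b_0$ and $b=a_0>1$, and so occur exactly when $\rho>2$ and $z=-i\rho$. The vehicle is then on the circle and facing the wrong way.

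The setting of \cite{manyam} is $\rho=1$ and $|z|>5$, which lies in region (i). There the sign of $y$ selects the path, and the last arc has angle $\arctan\sqrt{q_0}=\frac\pi3$, the value found in that paper.

\begin{table}[t]
\caption{A SHORTEST PATH FOR COUNTER-CLOCKWISE ARRIVAL}
\label{tab:paths}
\begin{center}
\begin{tabular}{lll}
\hline
Initial configuration & Type & Length\\
\hline
$\min(a,b)\ge b_0$ & LSR if $y\ge0$ & (\ref{eq:in})\\
 & RSR if $y\le0$ & \\
$\rho>2$, $\max(a,b)<a_0$ & LSL if $y\le0$ & (\ref{eq:out})\\
 & RSL if $y\ge0$ & \\
$b\in I$, $\beta_s<\beta<\kappa(b)$ & RL if $b\ge3-\rho$ & (\ref{eq:TR})\\
 & RLR if $b<3-\rho$ & \\
all others & LR & (\ref{eq:TL})\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{table}[t]
\caption{TYPES NEEDED FOR COUNTER-CLOCKWISE ARRIVAL}
\label{tab:types}
\begin{center}
\begin{tabular}{ll}
\hline
Ratio of radii & Types\\
\hline
$0<\rho\le1$ & LSR, RSR, LR, RLR\\
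$1<\rho\le2$ & LSR, RSR, LR, RL, RLR\\
$2<\rho<1+\sqrt3$ & LSR, RSR, LSL, RSL, LR, RL, RLR\\
$\rho\ge1+\sqrt3$ & LSR, RSR, LSL, RSL, LR, RL\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
We have found all shortest planar Dubins paths that join a circle tangentially, with no restriction on its radius or on the initial configuration. The set of types that are needed changes at the ratios $1$, $2$ and $1+\sqrt3$, and the one CCC path that can be optimal is given by a specified root of a quadratic. The solution carries over to spheres in $\mathbb R^n$. It does not cover a circle in general position in $\mathbb R^3$, where the reduction to two variables is no longer available.

\section{Appendix A}

\subsection{Proof of Lemma \ref{lem:G}}
\begin{proof}
(a) The identity $(w_2-i)e^{-2i\theta}=w_1-i$ follows from $2it=e^{i\theta}-e^{-i\theta}$. At $w_2$ we have $p=r(r-2t)$ and $q_0=r(r+2t)$, so
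\[
p+q_0=2r^2,\qquad 3p-q_0=2r(r-4t).
\]
At $w_1$ we have $x=(r-2t)h$ and $y=-(r-2t)t$. Hence $q=(r-2t)(r-4t)=G(p)$ there, and the signs are as claimed.

(b) Convexity and the minimum follow from
\[
G(p)=3(p+q_0)-7q_0+\frac{4q_0^2}{p+q_0}.
\]
The three values follow by substitution, using $p_0+q_0=2\rho^2$. The inequality $p_0<p_*$ reads $\sqrt3\rho<\rho+2$, that is, $\rho<1+\sqrt3$.

(c) The hypothesis means that $\rho<1+\sqrt3$ and $G(p_*)<q<G(p_0)$. So the smaller root of $G(p)=q$ lies in $(p_0,p_*)$. This equation is $3p^2-(q+q_0)p-qq_0=0$, which gives (\ref{eq:P}). By (a), $s(b)=w_1$.

The inequality $P<p_*$ reads $\sqrt3r<r+2t$. Thus $k=r/t$ lies in $(0,1+\sqrt3)$, and $(3-k)(1+k)>1$. Put $\varepsilon=\frac\pi2-\theta$. Taking arguments in
\[
(w_1+i)e^{i\theta}=r-3t+ih,\quad (w_2+i)e^{-i\theta}=r+t+ih
\]
gives
\[
\beta_s=\arctan\frac{\tan\varepsilon}{3-k}-\varepsilon,\quad
\beta(w_2)=\varepsilon-\arctan\frac{\tan\varepsilon}{1+k}.
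\]
Adding the three arcs of the right-first path, we get
\begin{align*}
f(b)&=-\beta_s+(2\pi-2\theta)+\beta(w_2)\\
&=\pi+4\varepsilon-\arctan\frac{\tan\varepsilon}{3-k}-\arctan\frac{\tan\varepsilon}{1+k}.
\end{align*}
The two fractions are positive, and their sum is less than $4\tan\varepsilon$. By concavity, the two arctangents add up to at most $2\arctan(2\tan\varepsilon)<4\varepsilon$. So $f(b)>\pi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}}
\begin{proof}
On a circle of constant $b$ we have $dz/d\beta=-i(z+i)$, so
\[
\frac{d}{d\beta}\log(z-i)=\frac{2x-i(|z|^2-1)}{a^2}.
\]
The real and imaginary parts give
\begin{equation}\label{eq:der}
\frac{da}{d\beta}=\frac{2x}a,\qquad \frac{d(\beta-\alpha)}{d\beta}=\frac{2(p+y)}{a^2}.
\end{equation}
Therefore
\[
E'=\frac2{a^2}\big(a\,g'(a)\,x-p-y\big).
\]
Applied on the half $x>0$ of $\Gamma_R$, (\ref{eq:der}) also shows that $B(a,b_0)-A(a,b_0)$ has derivative $(p+y)/(ax)$ in $a$, evaluated on that half circle.

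Suppose $a>b_0>b$. Then $g=2\pi-(B-A)$. Both at $z$ and at the corresponding point of $\Gamma_R$ we have $y<0$, so $p+y=|z|^2-y>0$. Hence $g'<0$, and $E'<0$ for $x>0$. This agrees with $q<q_0<G(p)$.

Suppose $a_0<a<b_0$. Then $g=2\pi+B-A$, and evaluation at $w_2$ gives $ag'(a)=(r-t)/h$. With $a$ fixed, $E'$ has the sign of the affine function
\[
\Lambda(z)=\frac{r-t}{h}\,x-y-r(r-2t).
\]
It vanishes at $w_1$ and $w_2$, and $\Lambda(i)=-a^2<0$. On the circle $|z-i|=a$, it is therefore positive on the open minor arc between these points, and negative on the open major arc.

The minor arc is the left turn from $w_2$ to $w_1$. Along it $q$ goes from $q_0$ to $G(p)$, decreasing while $x>0$ and increasing while $x<0$. If $p>0$, then $w_1$ has $x>0$, and the arc is $\{x>0,\ G(p)<q<q_0\}$. If $p\le0$, then $w_1$ has $x\le0$, and the arc contains both $\{x>0,\ q<q_0\}$ and $\{x<0,\ q<G(p)\}$. This proves (a) and (b).
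\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}
\begin{proof}
At all points considered, $D=E-f(b)$. This function is continuous and vanishes at $\beta_s$.

\emph{The case $b\ge b_0$.} Here $q>0$, so $p_0<P<0$ and $\beta_s<0$ by Lemma~\ref{lem:G}. The points of $(\beta_s,\kappa(b))$ with $a\ge a_0$ form an interval starting at $\beta_s$. On it $x<0$ and $p<P$, hence $G(p)>q$. Lemma~\ref{lem:mono}(b) gives $D>0$. From now on, $b<b_0$.

\emph{The interval $(\beta_s,|\beta_s|]$.} It is empty unless $\beta_s<0$, so assume this.

If $b<3-\rho$, then $P<0$. Also $a\ge2-b>a_0$ on the whole circle, since $b<\min\{3-\rho,1+\rho\}$. Inside the interval we thus have $p_0<p<P<0$ and $G(p)>q$. By Lemma~\ref{lem:mono}, $D$ is strictly increasing, and hence positive.

If $b\ge3-\rho$, then $a<a_0$ inside the interval, and $D$ is undefined. At the right end $y\ge0$, and
\[
D=(A+\pi)-(B+\pi-\delta)=2\delta(a_0,b).
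\]
This is positive unless $y=0$, which is the stated exception.

In every case, $D(|\beta_s|)\ge0$.

\emph{The interval $(|\beta_s|,\pi]$.} By Lemma~\ref{lem:G} and the definition of $I$, we have $G(P)\le q$, and $P<p_*$ in case of equality. Also $G(q_0)>q$. By strict convexity there is $p_2\in(P,q_0)$ such that $G<q$ on $(P,p_2)$ and $G>q$ on $(p_2,\infty)$. Necessarily $p_2>p_*>0$.

On our interval $p$ increases from $P$. By Lemma~\ref{lem:mono}(a), $D$ strictly increases while $p<p_2$, and strictly decreases afterwards. So if $D(\pi)\le0$, there is exactly one zero, with $D>0$ before it and $D<0$ after it. Convexity gives $G(p)<p$ on $(0,q_0)$. At the zero we therefore have $p>p_2>G(p_2)=q$, so $y<0$.

\emph{The value $D(\pi)$.} At $\beta=\pi$ we have $\alpha=0$ and $a=b+2$, so
\[
D(\pi)=g(b+2)-\pi-f(b).
\]
If $b<3-\rho$, this is negative, because $g\le2\pi$ and $f>\pi$. If $b\ge3-\rho$, then $b_0=a_0+2$, $|b-a_0|<2$, and
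\[
D(\pi)=\delta(b,a_0)-\delta(b+2,a_0+2).
\]
By (\ref{eq:delta}), this is negative for $b\ne a_0$ and zero for $b=a_0$. Finally, for $\rho>1$, the inequality $a_0\ge3-\rho$ means $\rho\ge2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pmp}}
\begin{proof}
A loop in the $z$-plane can be deleted. A shortest path to the circle is also shortest between its own end configurations, so Dubins' theorem applies.

The maximum principle \cite{pmp}, applied to (\ref{eq:dyn}), gives a complex function $\lambda$ with $|\lambda|=1$ and $\dot\lambda=-iu\lambda$, namely minus the normalized costate. With $\Phi=\im(\lambda\bar z)$, it states that $u\Phi=|\Phi|$ almost everywhere, and that
\[
H=\re\lambda+|\Phi|
\]
is a nonnegative constant. The abnormal case $H=0$ is included. We have $\frac{d}{d\tau}(\lambda\bar z)=-\lambda$, where $\tau$ is time, so $\dot\Phi=-\im\lambda$.

On a segment $\Phi=0$. Hence $\lambda$ is real and $y=0$. At a switch $\Phi=0$, so $z=r\lambda$ with $r$ real, and $\re\lambda=H\ge0$. At a switch from L to R we also have $\dot\Phi\le0$. Thus $\lambda=e^{i\theta}$ with $\theta=\arccos H\in[0,\frac\pi2]$, and $xy\ge0$.

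At time $\sigma$ before this switch, on the left arc, $\lambda=e^{i(\theta+\sigma)}$ and $\Phi=\cos\theta-\cos(\theta+\sigma)$. If this is a middle arc, its length is a zero of $\Phi$ in $(0,2\pi)$. So $\theta>0$ and the length is $2\pi-2\theta$. At its start, $\lambda=e^{-i\theta}$ and
\[
\lambda\bar z=r+\int_0^{2\pi-2\theta}e^{i(\theta+\sigma)}\,d\sigma=r-2\sin\theta .
\]
This locates the first switch. Conjugation exchanges L and R in these computations.

If the last arc is L, then at $z=i\rho$ we have $\Phi=-\rho\re\lambda\ge0$ and $H=(1-\rho)\re\lambda\ge0$. For $\rho<1$ this forces $H=0$, so $x=rH=0$ at each switch.
\end{proof}

\subsection{Proof of Lemma \ref{lem:S}}
\begin{proof}
An arc between two real points $\xi\ne0$ and $-\xi$ can be replaced by its conjugate, which has the same length and turns the other way. We call this a reflection. It takes a shortest path to a shortest path.

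The segment is real, so it is followed by a last arc. This is a right arc from $\pm\sqrt{q_0}$ or, if $\rho\ge2$, a left arc from $\pm\sqrt{p_0}$. A right arc from $-\sqrt{q_0}$ passes through $\sqrt{q_0}$. A reflection then gives a shortest path ending in SLR, contrary to Lemma~\ref{lem:pmp}. A left arc from $\sqrt{p_0}>0$ is excluded in the same way.

Suppose the last arc is L. If $\rho=2$, the segment ends at $0$. From a small $\eta>0$ on it, the remaining length is $\eta+\pi$, whereas $T_R\le\arctan\eta+\pi$. So $\rho>2$. The segment cannot contain an interval $[-\eta,\eta]$, since a right turn joins its ends in time $2\arctan\eta<2\eta$. So the segment lies in $x\le0$.

Let the segment start at $\xi$. We have shown that $\xi>\sqrt{q_0}$ if the last arc is R, and $-\sqrt{p_0}<\xi\le0$ if it is L. If there is no first arc, we are done.

Let $\xi\ne0$. The first arc cannot have $-\xi$ as an interior point, since a reflection would give the type CCSC. So it lies in $y\ge0$ or in $y\le0$. By (\ref{eq:arcs}), a left arc lies in $y\ge0$ if $\xi>0$, and in $y\le0$ if $\xi<0$. The reverse holds for a right arc. The path is therefore inward or outward.

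Let $\xi=0$, with first arc L. Shortly before the origin we have $x>0$, $y>0$ and $\max(a,b)<a_0$. The remaining length is $\alpha+\pi+F(p_0)$. This exceeds (\ref{eq:out}), because $\beta<\alpha$ and $F\ge0$. A first arc R is excluded symmetrically.
\end{proof}

\subsection{Proof of Lemma \ref{lem:C}}
\begin{proof}
We use throughout that every tail of a shortest path is shortest. We begin with two claims about a right arc of a shortest path. Assume that it has $0<b<b_0$ and is followed by a left-first path. Let $c=-i(1+b)$, the point at which a right turn passes from $x<0$ to $x>0$.

\emph{Claim 1. Suppose the arc ends at $s(b)$ with $b\in I$, or that $\rho>3$ and it ends at $i(2-\rho)$. Then it contains $c$ at most as its initial point.}

Suppose otherwise. The remaining length at $c$ is at least $g(b+2)$. In the first case this is the inequality $D(\pi)\le0$. In the second case $c=i(2-\rho)$, $b+2=a_0$, and both quantities equal $\pi$. At a small time $\sigma$ before $c$ we have $\alpha<0$ and $0<b+2-a=O(\sigma^2)$, by (\ref{eq:arcs}).

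In the first case $a_0<b+2<b_0+2$, so $g$ is Lipschitz near $b+2$, and $T_L\le g(b+2)+O(\sigma^2)$. In the second case the point is in region (ii), and (\ref{eq:out}) is at most $\pi+O(\sigma^2)$. Either bound is less than $g(b+2)+\sigma$, a contradiction.

\emph{Claim 2. The arc does not end at a point with angle $\beta_1\in[0,\pi)$ at which $p\ge p_*$ and $q=G(p)$.}

Otherwise, for $\beta$ slightly above $\beta_1$ the value of $p$ is larger, so $G(p)>q$. Lemma~\ref{lem:mono}(a) gives $E(\beta)<E(\beta_1)$. But the remaining length is $\beta+E(\beta_1)$, while $T_L=\beta+E(\beta)$.

\emph{A single arc.} A single left arc is a left-first path with $a=a_0$. A single right arc is an inward path if it starts with $y\le0$, and a left-first path if it starts with $x\ge0$ and $y\ge0$. If it starts with $x<0<y$, it reaches $-\bar z$ after time $2\pi-2B$. A left turn needs only $2\pi-2A$, so this arc is not shortest.

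Now let the path have two or three arcs, with last switch at $\zeta\ne i\rho$.

\emph{Last arc R.} Here $\zeta\in\Gamma_R$, and $xy\ge0$ at $\zeta$. There are three cases.

(1) $\zeta=-i(\rho+2)$. At a small time $\sigma$ before $\zeta$, the point is in region (i), with $x>0$, $y<0$ and $q-q_0=O(\sigma^2)$. Then (\ref{eq:in}) is at most $\pi+O(\sigma^2)$, which is less than the remaining length $\pi+\sigma$. So this case does not occur.

(2) $x<0$ and $y\le0$ at $\zeta$. Then $a\ge b_0$ on the left arc. The last arc passes through $-\bar\zeta$, so the left arc does not. Hence, before $\zeta$, the left arc has $|\alpha|<A(a,b_0)$ and thus $b<b_0$. Its length is less than $2A(a,b_0)<\pi$. By Lemma~\ref{lem:pmp} it is not a middle arc, and the path is left-first.

(3) $x>0$ and $y\ge0$ at $\zeta$. With two arcs, the path is left-first. With three, Lemma~\ref{lem:pmp} shows that the middle arc has $p_0<p<q_0$ and runs from $w_1$ to $w_2$. If $p\ge p_*$, then $w_1$ has $x>0$ and $q=G(p)<q_0$, contrary to Claim~2. So $p_0<p<p_*$. By Lemma~\ref{lem:G}, the first arc has $b\in I$ and $b<3-\rho$, and it ends at $s(b)$.

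If $b<b_0$, Claim~1 shows that the first arc starts with $\beta\in(\beta_s,\pi]$, so the path is right-first. If $b\ge b_0$, then $\rho<1$ and $\beta_s<0$. From the point $\beta=\kappa(b)$, which lies on $\Gamma_L$, the target is reached in time $A(a_0,b)\le\pi$. The middle arc alone is longer, so the first arc avoids that point. Thus the path is right-first, with $\beta<\kappa(b)$.

\emph{Last arc L.} Here $\zeta\in\Gamma_L\setminus\{i\rho\}$, so $\rho\ne1$, and $xy\le0$ at $\zeta$.

If $\rho<1$, Lemma~\ref{lem:pmp} gives $\zeta=i(2-\rho)$, so the last arc has length $\pi$. Shortly before $\zeta$ we have $x>0$, $b=3-\rho>b_0$ and $a_0<a<b_0$. Then $T_L<\pi$ by (\ref{eq:TL}), a contradiction.

So $\rho>1$. The right arc has $|3-\rho|\le b<b_0$, and $b>0$ since $z$ does not stay at rest. If $b\notin I$, then $\rho\ge1+\sqrt3$, $b=|3-\rho|$ and $\zeta=i(2-\rho)$. For $\rho>3$ this contradicts Claim~1. For $\rho<3$ it contradicts Claim~2, with $\beta_1=0$ and $p=p_0\ge p_*$. Hence $b\in I$ and $\zeta=s(b)$. If there are two arcs, Claim~1 shows that the path is right-first.

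It remains to exclude LRL. By Lemma~\ref{lem:pmp}, $\zeta=re^{-i\theta}$, the first switch is at $(r-2\sin\theta)e^{i\theta}$, and the middle arc has length at least $\pi$.

Suppose $x<0$ at $\zeta$. Then $r<0$ and $\theta<\frac\pi2$, so the middle arc starts with $x<0$, $y<0$ and ends with $y>0$. Since $y$ decreases while $x<0$, the arc must pass through $c$, contrary to Claim~1.

So $x\ge0$ at $\zeta$. By Claim~1, the middle arc is then the half circle from $c$ to the point $\beta=0$. The right-first path is thus shortest at $c$, and Lemma~\ref{lem:cut}(a) gives $\rho\ge2$ and $b=a_0$. Now $\zeta=\pm\sqrt{p_0}$ has $x=0$, so $\rho=2$. The remaining length at $c=-2i$ is $2\pi$. Shortly before $c$, on the first arc, we have $x>0$ and $1<b<3$. There $T_R\le\beta+\pi<2\pi$, a contradiction.
\end{proof}

\end{document}
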